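\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Af}{\mathfrak{A}}
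\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf A gap theorem for the robust stabilization of pure quantum states by switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a pure state of a finite-dimensional quantum system can be maintained by switching among finitely many jump-diffusion stochastic master equations, when an unknown Lindblad perturbation of known maximal size $\eps$ is present. No non-demolition structure is assumed, and no subsystem needs to leave the target invariant. We prove that the optimal long-run mean infidelity is of order $\eps$, or of order $\eps\log(1/\eps)$, or larger by a power of $1/\eps$. Linear algebra on the nominal model decides which case occurs. In the third case, the infidelity is at least of order $\eps^{1/2}$ under any fixed minimum dwell time. For unrestricted switching, it is at least of order $\eps^{2/3}$ if the homodyne detectors have efficiency below one, and at least of order $\eps^{4/5}$ without this condition. The exponents $1/2$ and $2/3$ are attained, and under a dwell time the possible exponents form exactly the set $[0,1/2]\cup\{1\}$. The main tool is an averaging estimate for the conditional propagator whose constant does not grow with the time horizon.
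\end{abstract}

\section{Introduction}

A quantum system monitored by homodyne detection and photon counting is described by a stochastic master equation (SME) with diffusive and jump terms~\cite{BH,Pel}. Switching among a few Hamiltonians, reservoirs and detectors is a simple way to steer it toward a prescribed state. Switching was used in~\cite{MvH} to escape from undesired equilibria, and was developed into a general method in~\cite{ST,GT,LGT}.

The exact stabilization results of~\cite{ST,GT,LGT} require that every subsystem, or \emph{mode}, leave the target invariant, or else that the gains of the generators can be modulated. Liang and Guo~\cite{LG} reduced this to a single invariant mode. Their hysteresis law uses that mode near the target and the other modes away from it, and it stops switching after a finite time. They close by asking what switching can achieve with a mismatched initial state, unmodeled dissipation, or a dwell-time constraint. Practical stability and non-invariant targets are also among the open directions of the review~\cite{LZGD}.

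Unmodeled dissipation changes the problem. Errors keep occurring, convergence is in general impossible, and what matters is the long-run error as a function of the size $\eps$ of the perturbation. If a fixed Lindblad generator makes the target attractive, the infidelity is $O(\eps)$; see~\cite[Proposition 3.4]{LOT} and its proof. That paper also gives robustness estimates for particular feedback laws. Bounds on the performance of all feedback laws in a given model appear in~\cite{OMG,HSARE}. To our knowledge, it has not been determined which orders of magnitude the optimal error can have, or whether invariance assumptions are needed for robustness.

We answer both questions for pure targets. The main contributions are the following.
\begin{enumerate}
\item \textbf{Classification.} For every finite family of modes, with or without a dwell time, Theorem~\ref{thm:main} gives necessary and sufficient algebraic conditions for the optimal error to be of order $\eps$, and for it to be of order $\eps\log(1/\eps)$. An explicit law attains these orders without knowing the initial state or the perturbation, apart from the bound $\eps$.
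\item \textbf{Gap.} If the conditions fail, every law has an error of order at least $\eps^{1/2}$ under a dwell time. For unrestricted switching the bound is $\eps^{2/3}$ under an efficiency condition on the homodyne detectors, and $\eps^{4/5}$ in general. In particular, an error $o(\eps^{1/2})$ under a dwell time is possible only if the nominal system admits an exponentially convergent law that eventually uses invariant modes alone, as in~\cite{LG} (Corollary~\ref{cor:finite}).
\item \textbf{Sharpness.} The exponents $1/2$ and $2/3$ are attained, and so is every exponent below $1/2$ (Theorem~\ref{thm:sharp}). Under a dwell time, $(1/2,1)$ is therefore the only gap.
\end{enumerate}

Several ingredients come from earlier work. The order $\eps\log(1/\eps)$ is familiar from quickest detection and from the filtering of slow Markov chains~\cite{Lor,KZ}. Our law has the two-phase structure of~\cite{MvH,LG}, and its test is analyzed by the Hellinger contraction argument of~\cite{ABP,BGP}. The change of variables in Lemma~\ref{lem:avg} is of Goh type~\cite{Goh}. The form of the theorem recalls the classification of partial monitoring games~\cite{BFPRS}, although we use no result from that theory. The main new work lies in the lower bounds. They must hold for feedback that switches arbitrarily fast among non-invariant modes, over times too long for Gr\"onwall's inequality to be useful.

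\subsection{Preliminaries: Perturbed switched stochastic master equations}

Let $\HH=\mathbb{C}^d$ with $d\ge2$. The target is $\bar\rho=\psi\psi^*$, where $\psi$ is a unit vector. Let $\Pi=I-\bar\rho$ be the projection on $\HH_R:=\psi^\perp$. The \emph{infidelity} of a state $\rho$ is $x(\rho):=\Tr(\Pi\rho)$, and $\|\rho-\bar\rho\|_1\le2\sqrt{x(\rho)}$.

Mode $k\in[m]:=\{1,\dots,m\}$ consists of a Hamiltonian $H_k$ and noise operators $L_{k,i}$ (unobserved), $C_{k,i}$ (homodyne detection) and $D_{k,i}$ (counting), $i\in[n]$. Any of them may be zero. With $V$ running over the noise operators of mode $k$, set
\begin{gather*}
G_k:=-\mathrm{i}H_k-\tfrac12\sum_VV^*V,\qquad \Fc_k\rho:=G_k\rho+\rho G_k^*+\sum_VV\rho V^*,\\
\Cc_{k,i}\rho:=C_{k,i}\rho+\rho C_{k,i}^*,\qquad \Dc_{k,i}\rho:=D_{k,i}\rho D_{k,i}^*.
\end{gather*}
A \emph{perturbation} is a Lindblad generator $\Ec$ with $\|\Ec\rho\|_1\le2$ for all states $\rho$. An example is the depolarizing generator $\Ec\rho=\Tr(\rho)I/d-\rho$.

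We use the linear form of the SME. On a filtered space satisfying the usual conditions, with reference probability $\Q$, the record consists of independent standard Brownian motions $Y^i$ and unit Poisson processes $N^i$, $i\in[n]$. An independent random seed is available at time $0$. Write
\[
(M^j)_{j\in[2n]}:=(Y^i_t,\ N^i_t-t)_{i\in[n]},\qquad (\Nc^j_k)_{j\in[2n]}:=(\Cc_{k,i},\ \Dc_{k,i}-\Id)_{i\in[n]}.
\]
A \emph{switching law} is an $[m]$-valued process $u$ that is predictable with respect to the record and the seed. Let $\Uc_0$ be the set of all laws. For $\tau>0$, let $\Uc_\tau$ be the set of left-continuous piecewise constant laws that keep each selected mode for a time at least $\tau$. For each law and each initial state $\sigma_0=\rho_0$, the equation
\begin{equation}\label{eq:lin}
\dd\sigma_t=(\Fc_{u_t}+\eps\Ec)\sigma_t\,\dd t+\sum_j\Nc^j_{u_t}\sigma_{t-}\,\dd M^j_t
\end{equation}
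has a unique solution. It is positive, and $\Tr\sigma_t$ is a $\Q$-martingale. The physical probability $\PP$, with expectation $\E$, has density process $\Tr\sigma_t$. Under $\PP$, the state $\rho_t:=\sigma_t/\Tr\sigma_t$ solves the switched SME~\cite{BH}
\begin{equation}\label{eq:sme}
\dd\rho_t=(\Fc_{u_t}+\eps\Ec)\rho_t\,\dd t+\sum_i\Gc_{u_t,i}(\rho_t)\,\dd W^i_t+\sum_i\big(\Jc_{u_t,i}(\rho_{t-})-\rho_{t-}\big)\big(\dd N^i_t-v_{u_t,i}(\rho_{t-})\,\dd t\big).
\end{equation}
Here the $W^i$ are Brownian motions, $\Gc_{k,i}(\rho):=\Cc_{k,i}\rho-\Tr(\Cc_{k,i}\rho)\rho$, the counting intensities are $v_{k,i}(\rho):=\Tr\Dc_{k,i}\rho$, and $\Jc_{k,i}(\rho):=\Dc_{k,i}\rho/v_{k,i}(\rho)$.

Let $\Phi_{s,t}$ be the propagator of~\eqref{eq:lin} for $\eps=0$, with the same record and the same law. It is completely positive, and $\Tr\Phi_{s,t}X$ is a $\Q$-martingale in $t$. Hence it does not increase the $\Q$-mean trace norm of a Hermitian matrix known at time $s$. Variation of constants gives
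\begin{equation}\label{eq:duhamel}
\E_\Q\|\sigma_t-\Phi_{s,t}\sigma_s\|_1\le2\eps(t-s).
\end{equation}

Write $\Av(f):=\limsup_{t\to\infty}\frac1t\int_0^tf(s)\,\dd s$ and $x_t:=x(\rho_t)$. For $\tau\ge0$, the \emph{optimal error} is
\[
J_\tau(\eps):=\inf_{u\in\Uc_\tau}\ \sup_{\rho_0,\,\Ec}\ \Av(\E x_t).
\]
Throughout, $\eps>0$ is small. The constants $c,C>0$ depend only on the modes, $\psi$ and $\tau$, and $f\asymp g$ means $cg\le f\le Cg$.

\subsection{Preliminaries: Invariant mixtures of modes}

For a probability vector $\lambda$ on $[m]$, set $\Fc_\lambda:=\sum_k\lambda_k\Fc_k$. A subspace is \emph{invariant} for $\Fc_\lambda$ if the semigroup $e^{t\Fc_\lambda}$ preserves the set of states supported in it. By~\cite{TV}, this holds if and only if the subspace is stable under $\sum_k\lambda_kG_k$ and under the noise operators of all modes with $\lambda_k>0$. Define
\[
\gamma_k:=\Tr(\Pi\Fc_k\bar\rho)=\sum_V|\Pi V\psi|^2,\qquad b_k:=\Pi(\Fc_k\bar\rho)\psi\in\HH_R.
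\]
Call mode $k$ \emph{quiet} if $\gamma_k=0$. In that case $b_k=\Pi G_k\psi$ and $\Fc_k\bar\rho=b_k\psi^*+\psi b_k^*$. Thus $\Fc_\lambda\bar\rho=0$ if and only if $\lambda$ is supported on quiet modes and $\sum_k\lambda_kb_k=0$. Call mode $k$ \emph{invariant} if $\Fc_k\bar\rho=0$.

The dwell time enters the classification only through the polytope
\[
\Lambda:=\begin{cases}\{\lambda:\ \Fc_\lambda\bar\rho=0\},&\text{if }\tau=0,\\ \{\lambda:\ \lambda\text{ is supported on invariant modes}\},&\text{if }\tau>0.\end{cases}
\]
Let $K$ be the set of $k$ such that $\lambda_k>0$ for some $\lambda\in\Lambda$. A counter $D_{k,i}$ is \emph{dark} if $k\in K$ and $D_{k,i}\psi=0$. Let $\Af$ be the unital real algebra of linear maps on Hermitian matrices generated by
\[
\Fc_\lambda\quad(\lambda\in\Lambda),\qquad \Cc_{k,i},\ \Dc_{k,i}\quad(k\in K,\ i\in[n]).
\]
Each generator has $\bar\rho$ as an eigenvector. Hence $A\bar\rho=\chi(A)\bar\rho$ defines a homomorphism $\chi:\Af\to\mathbb{R}$.

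\section{Classification of the optimal error}

Three obstructions determine the order of $J_\tau$.

\begin{definition}\label{def:obs}
\begin{enumerate}
\item A \emph{trap} is a nonzero subspace of $\HH_R$ that is invariant for every $\Fc_k$, $k\in[m]$.
\item A \emph{silent subspace} is a nonzero subspace of $\HH_R$ that is invariant for every $\Fc_\lambda$, $\lambda\in\Lambda$, and is annihilated by every dark counter.
\item A \emph{decoy} is a state $\omega$ such that $\Tr(\Pi A\omega)=\chi(A)$ for all $A\in\Af$.
\end{enumerate}
\end{definition}

An error in a trap is never repaired. While the target is being held, an error in a silent subspace neither decays nor causes a click that the target could not cause. A decoy is supported in $\HH_R$ (take $A=\Id$), stays there, and reproduces all the statistics of the target's record. If $\Lambda$ is empty, then $\HH_R$ is silent and every state on it is a decoy.

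The following condition is used only for the exponent $2/3$.

\begin{assumption}\label{ass:eff}
For every mode $k$ that is not quiet, there is $i$ such that $\Pi L_{k,i}\psi\ne0$ or $\Pi D_{k,i}\psi\ne0$.
\end{assumption}

It holds if all homodyne detectors have efficiency below one, because each $C_{k,i}$ is then accompanied by a nonzero multiple of itself among the unobserved operators. It also holds if $\psi$ is an eigenvector of every $C_{k,i}$, and in particular if there is no homodyne detection.

\begin{theorem}\label{thm:main}
For every finite family of modes, every pure target and every $\tau\ge0$, exactly one of the following cases occurs.
\begin{enumerate}
\item[\emph{(i)}] There is no trap and no silent subspace. Then $J_\tau(\eps)\asymp\eps$.
\item[\emph{(ii)}] There is a silent subspace, but no trap and no decoy. Then $J_\tau(\eps)\asymp\eps\log(1/\eps)$.
\item[\emph{(iii)}] There is a trap or a decoy. Then
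\[
J_\tau(\eps)\ge\begin{cases}c\,\eps^{1/2},&\text{if }\tau>0,\\ c\,\eps^{2/3},&\text{if $\tau=0$ and Assumption~\ref{ass:eff} holds},\\ c\,\eps^{4/5},&\text{if }\tau=0.\end{cases}
\]
\end{enumerate}
The lower bounds already hold for the depolarizing perturbation and any fixed initial state, even if the controller knows both.
\end{theorem}

The upper bounds are Proposition~\ref{prop:upper}, and the lower bounds are Lemma~\ref{lem:window} and Proposition~\ref{prop:lower}. The three cases are clearly exhaustive, and the estimates show that they are exclusive.

\begin{remark}
The exponents have a simple explanation. Removing a decoy at rate $f$ leaves an error $\eps/f$, and requires a departure of size $f$ from the invariant mixtures. Under a dwell time each departure costs a fixed amount, so the total is $\eps/f+f$. Short pulses may displace only the amplitude of the target by $f$, and then the total is $\eps/f+f^2$. The theorem says that, under the stated conditions, no use of the record improves on these balances.
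\end{remark}

\begin{remark}
The local Lyapunov hypothesis of~\cite{LG} excludes decoys: under an invariant mode, the trajectory from $(1-a)\bar\rho+a\omega$ keeps infidelity $a$ forever if $\omega$ is a decoy. Global stabilizability excludes traps. For pure targets, the systems stabilized in~\cite{LG} thus belong to (i) or (ii). When $\tau=0$, these cases also contain systems with no invariant mode. For instance, take a qubit with homodyne operator $\sigma_z$ in both of two modes, Hamiltonians $\pm\sigma_y$, and an eigenvector of $\sigma_z$ as target. It has $\Lambda=\{(\frac12,\frac12)\}$ and belongs to (ii).
\end{remark}

\section{Robust stabilization by switching}

\subsection{Design of the switching law}

In this section $\Lambda\neq\emptyset$, as is the case in (i) and (ii). Each vertex $\lambda$ of $\Lambda$ defines a \emph{virtual mode}, with linear equation
\begin{equation}\label{eq:virtual}
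\dd X_t=\Fc_\lambda X_t\,\dd t+\sum_{k,i}\Cc_{k,i}X_t\,\dd Y^{k,i}_t+\sum_{k,i}(\Dc_{k,i}-\Id)X_{t-}\,(\dd N^{k,i}_t-\lambda_k\,\dd t).
\end{equation}
Under $\Q$, the $Y^{k,i}$ are Brownian motions of variance $\lambda_kt$ and the $N^{k,i}$ are Poisson processes of rate $\lambda_k$, all independent. Up to normalization, this is a mode with noise operators $\sqrt{\lambda_k}\,V$. If $\tau>0$, the virtual modes are just the invariant modes. If $\tau=0$, they can be simulated by fast periodic switching (Lemma~\ref{lem:fast}).

A \emph{holding schedule} is a finite sequence of virtual modes, each used for a prescribed time at least $\tau\vee1$. Its propagator $\Psi$ takes values in $\Af$. The variable $\ell:=\chi(\Psi)$ is the likelihood of the record when the system is at the target. It has mean one, and it vanishes exactly when a dark counter has clicked. Since $\psi$ is an eigenvector of $\sum_k\lambda_kG_k$ and of all the noise operators involved,
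\begin{equation}\label{eq:block}
\Pi(\Psi X)\Pi=\Pi\big(\Psi(\Pi X\Pi)\big)\Pi,\qquad\text{and hence}\quad\E_\Q\Tr(\Pi\Psi X)\le\Tr(\Pi X)\ \text{ for }X\ge0.
\end{equation}
By a \emph{random schedule} we mean one drawn uniformly from a finite list of schedules of equal length.

\begin{lemma}\label{lem:test}
If there is no decoy, there are $\beta\in(0,1)$ and a random holding schedule such that
\begin{equation}\label{eq:hell}
\E_\Q\sqrt{\ell\,\Tr(\Pi\Psi X)}\le\beta\sqrt{\Tr(\Pi X)},\qquad\forall X\ge0.
\end{equation}
If there is no silent subspace, there are $\beta\in(0,1)$ and a random holding schedule such that
\begin{equation}\label{eq:kill}
\E_\Q\big[\one_{\{\ell>0\}}\Tr(\Pi\Psi X)\big]\le\beta\Tr(\Pi X),\qquad\forall X\ge0.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:block} we may take for $X$ a state $\omega$ on $\HH_R$. Both left-hand sides are continuous in $\omega$. By~\eqref{eq:block} and the Cauchy--Schwarz inequality, they are at most one and do not increase when the schedule is prolonged. It is therefore enough to find, for each $\omega$, one schedule that gives a value below one. Compactness then yields a finite list, whose members we prolong to a common length.

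Suppose that the left-hand side of~\eqref{eq:hell} equals one for every schedule. Equality in the Cauchy--Schwarz inequality shows that the linear form $\phi(A):=\Tr(\Pi A\omega)-\chi(A)$ satisfies $\phi(\Psi)=0$ almost surely. Multiply by stochastic exponentials of the noises, with coefficients constant on each segment, and take expectations. This gives $\phi(e^{t_rB_r}\cdots e^{t_1B_1})=0$ whenever $t_1,\dots,t_r\ge\tau\vee1$ and each $B_l$ has the form
\[
\Fc_\lambda+\sum_{k,i}\lambda_k\big(a_{k,i}\,\Cc_{k,i}+a'_{k,i}(\Dc_{k,i}-\Id)\big),
\]
with $\lambda$ a vertex and $a,a'$ real. By analyticity the identity holds for all real $t_l$. Differentiating at zero gives $\phi(B_r\cdots B_1)=0$. These products and $\Id$ span $\Af$, so $\omega$ is a decoy.

Suppose that the left-hand side of~\eqref{eq:kill} equals one for every schedule. Then, starting from $\omega$, the state stays in $\HH_R$ and no dark counter clicks. Any schedule can be continued by any vertex. Hence each mean state $\omega'=e^{t_r\Fc_{\lambda^r}}\cdots e^{t_1\Fc_{\lambda^1}}\omega$ satisfies $\psi^*\omega'\psi=0$, and $\Tr(D\omega'D^*)=0$ for all dark counters $D$. By analyticity this holds for all $t_l\ge0$. The supports of these states span a subspace that is invariant for every vertex, and hence for every $\lambda\in\Lambda$. This subspace is silent.
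\end{proof}

For $j$ independent repetitions of the random schedule, conditioning gives~\eqref{eq:hell} and~\eqref{eq:kill} with $\beta^j$ in place of $\beta$.

\begin{remark}\label{rem:linear}
All the conditions of Theorem~\ref{thm:main} can be checked by linear algebra. For traps and silent subspaces, one computes the largest subspace of a given subspace that is stable under finitely many matrices. For decoys, positivity can be ignored. Indeed, suppose that a Hermitian $X$ solves $\Tr(\Pi AX)=\chi(A)$ for all $A\in\Af$. Then $\ell\le\|X\|\Tr(\Pi\Psi\Pi)$ by~\eqref{eq:block}, where $\Psi\Pi$ is the image of $\Pi$ under $\Psi$. If there were no decoy, we would get $1=\E_\Q\ell\le\sqrt{d\|X\|}\,\beta^j$ for all $j$, which is impossible.
\end{remark}

\begin{lemma}\label{lem:reset}
If there is no trap, there are $p\in(0,1)$ and a random schedule of actual and virtual modes, each used for a time at least $\tau\vee1$, after which the nominal mean infidelity is at most $1-p$ for every initial state.
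\end{lemma}

\begin{proof}
Fix a state $\rho$. Suppose that $\psi^*(e^{t_r\Fc_{k_r}}\cdots e^{t_1\Fc_{k_1}}\rho)\psi=0$ for all sequences of modes and all $t_l\ge\tau\vee1$. By analyticity this holds for all $t_l\ge0$, and the supports of these states span a trap. So some schedule gives $\rho$ a positive mean fidelity. By compactness, a finite list gives an average fidelity at least $p>0$ for all $\rho$. Equalize the lengths by appending a virtual mode, which does not lower the mean fidelity by~\eqref{eq:block}.
\end{proof}

\begin{definition}[Switching law]\label{def:law}
Repeat the following round, each time using a fresh part of the seed.
\begin{enumerate}
\item Run $j$ repetitions of the random holding schedule, and compute their propagator $\Psi$ and likelihood $\ell$ from the record.
\item In case (i), with the schedule of~\eqref{eq:kill}, raise an alarm if $\ell=0$. In case (ii), with the schedule of~\eqref{eq:hell}, raise an alarm if $\ell\le\Tr(\Pi\Psi\Pi)$.
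\item After an alarm, run the schedule of Lemma~\ref{lem:reset}. Otherwise, run a fixed virtual mode for the same length of time.
\end{enumerate}
Set $(\alpha,\alpha'):=(0,\beta^j)$ in case (i), and $\alpha=\alpha':=\sqrt d\,\beta^j$ in case (ii). Take the least $j\ge1$ such that $\alpha\le\eps$ and $\alpha'\le p/4$.
\end{definition}

The length $T$ of a round is deterministic. It satisfies $T\asymp1$ in case (i) and $T\asymp\log(1/\eps)$ in case (ii).

\subsection{Stability analysis}

\begin{proposition}\label{prop:upper}
In cases \emph{(i)} and \emph{(ii)}, the law of Definition~\ref{def:law}, with a sufficiently short simulation period if $\tau=0$, belongs to $\Uc_\tau$. For all $\rho_0$, $\Ec$ and $t\ge0$, it satisfies
\[
\E x_t\le Ce^{-ct/T}+C\eps T.
\]
\end{proposition}

\begin{proof}
First consider an ideal round, with no perturbation and exact virtual modes, started from a state $\rho$. We have
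\begin{equation}\label{eq:errors}
\E_\Q[\ell\,\one_{\rm alarm}]\le\alpha,\qquad\E_\Q\big[\Tr(\Pi\Psi\rho)\,\one_{\rm no\ alarm}\big]\le\alpha'x(\rho).
\end{equation}
In case (i) this is~\eqref{eq:kill}. In case (ii) it follows from~\eqref{eq:hell} with $X=\Pi$, from $\Pi\rho\Pi\le x(\rho)\Pi$, and from $\min(a,b)\le\sqrt{ab}$.

The probability of an alarm is $\Tr(E\rho)$ for a matrix $0\le E\le I$ with $\psi^*E\psi\le\alpha$. Since $E\le(1+p/4)\Pi E\Pi+(1+4/p)\bar\rho E\bar\rho$,
\begin{equation}\label{eq:alarm}
\Tr(E\rho)\le(1+p/4)\,x(\rho)+C\alpha.
\end{equation}
By~\eqref{eq:block}, \eqref{eq:errors} and Lemma~\ref{lem:reset}, the mean infidelity at the end of the round is at most
\begin{equation}\label{eq:contract}
\alpha'x(\rho)+(1-p)\Tr(E\rho)\le(1-p/2)\,x(\rho)+C\alpha.
\end{equation}
At any time during the round it is at most $x(\rho)+\Tr(E\rho)\le3x(\rho)+C\alpha$.

If $\tau=0$, simulate the virtual modes as in Lemma~\ref{lem:fast}. The alarm is the same function of the record in the ideal and the simulated round. So, for a short enough period, all mean states in the round are within $\eps$ of the ideal ones, uniformly in $\rho$. By~\eqref{eq:duhamel}, the perturbation changes them by at most a further $2\eps T$. Therefore
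\[
\E x_{(r+1)T}\le(1-p/2)\,\E x_{rT}+C\eps T,\qquad\E x_t\le3\,\E x_{rT}+C\eps T\quad\text{for }t\in[rT,(r+1)T].
\]
Iteration proves the claim.
\end{proof}

Together with the lower bounds of the next section, this gives a converse to the design principle of~\cite{LG}.

\begin{corollary}\label{cor:finite}
Let $\tau>0$, and suppose that $J_\tau(\eps)=o(\eps^{1/2})$. Then the unperturbed system admits a law in $\Uc_\tau$ under which, almost surely and from every initial state, $x_t\to0$ exponentially and only invariant modes are used after a finite time. If exactly one mode is invariant, this law switches finitely many times.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, there is no trap and no decoy. Use the test of case (ii) with $j=j_0+r$ in round $r$, where $j_0$ is large. Then $\alpha_r=\alpha'_r=\sqrt d\,\beta^{j_0+r}$, and round $r$ starts at a time of order $r^2$. By~\eqref{eq:alarm} and~\eqref{eq:contract}, the alarm probabilities are summable, so there are finitely many alarms.

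Fix $r_0$. From round $r_0$ on, the process $x_t$, set to zero at the next alarm, is a nonnegative supermartingale. By~\eqref{eq:errors}, its mean at the start of round $r$ is at most $\prod_{r_0\le l<r}\alpha'_l=O(e^{-cr^2})$. By Doob's inequality and the Borel--Cantelli lemma, it stays below $e^{-cr^2/2}$ during round $r$, for all large $r$. Taking the union over $r_0$ completes the proof.
\end{proof}

\section{Limits of robust stabilization}

In this section $\Ec$ is the depolarizing generator, $\rho_0$ and $u\in\Uc_\tau$ are arbitrary, and $J:=\Av(\E x_t)$. The argument has three parts. The error is at least $\eps$ times the lifetime of a fault. As long as the law stays close to invariant mixtures, the propagator stays close to $\Af$, and a decoy survives unnoticed. Finally, a small error forces the law to stay close to invariant mixtures for a long time.

\subsection{Survival of a fault}

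For $s\ge0$, let $\E_s$ be the expectation under the probability $\Tr\sigma_s\cdot\Q$. Under this probability, the record has its physical law up to time $s$ and is reference noise afterwards. For a state $\omega$ on $\HH_R$, set
\[
S_\omega(s,r):=\E_s\Tr(\Pi\Phi_{s,s+r}\omega).
\]
This is the mean infidelity a time $r$ after the state has been replaced by $\omega$ without the controller being told.

\begin{lemma}\label{lem:window}
Let $0<T\le1/\eps$. Suppose that $S_\omega(s,r)\ge1-g(s)$ for all $s\ge0$ and $r<T$, where $g\ge0$ and $\Av(g)\le1/2$. Then $J\ge\eps T/(6d)$. In particular, $J\ge c\eps$ always, and $J\ge c$ if there is a trap.
\end{lemma}

\begin{proof}
Variation of constants in~\eqref{eq:lin} gives
\[
\sigma_t=e^{-\eps t}\Phi_{0,t}\rho_0+\frac\eps d\int_0^te^{-\eps(t-s)}\,\Tr(\sigma_s)\,\Phi_{s,t}(I)\,\dd s.
\]
Since $I\ge\omega$, we get $\E x_t\ge\frac{\eps}{3d}\int_0^TS_\omega(t-r,r)\,\dd r$ for $t\ge T$. Averaging over $t$ proves the first claim. The generators are bounded, so $S_\omega(s,r)\ge1-Cr$, and a small constant $T$ is always admissible. If $\omega$ is supported in a trap, then $S_\omega=1$ and we may take $T=1/\eps$.
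\end{proof}

\subsection{Averaging over long time intervals}

If $K\neq\emptyset$, some $\lambda\in\Lambda$ has $\lambda_k>0$ for all $k\in K$. Hence $\Lambda$ spans the kernel of the real-linear map $\mathbb{R}^K\ni r\mapsto\sum_kr_kb_k$. Let $R$ be a linear right inverse of this map on its range, and set
\[
\Theta(v):=\sum_{k\in K}R(v)_k\,\Fc_k,\qquad\tilde\Fc_k:=\Fc_k-\Theta(b_k)\quad(k\in K).
\]
Then $\tilde\Fc_k$ is a linear combination of the $\Fc_\lambda$, $\lambda\in\Lambda$. So $\tilde\Fc_k\in\Af$ and $\chi(\tilde\Fc_k)=0$. For $t\ge s$, define
\begin{gather}
\dd A_{s,t}=\one_{\{u_t\in K\}}\Big(\tilde\Fc_{u_t}A_{s,t}\,\dd t+\sum_j\Nc^j_{u_t}A_{s,t-}\,\dd M^j_t\Big),\qquad A_{s,s}=\Id,\label{eq:A}\\
\ell_{s,t}:=\chi(A_{s,t}),\qquad w_{s,t}:=\int_s^te^{-(t-r)}\one_{\{u_r\in K\}}\,b_{u_r}\,\dd r.\nonumber
\end{gather}
The process $A_{s,t}$ takes values in $\Af$. Applying $\chi$ to~\eqref{eq:A} shows that $\ell_{s,t}$ is a nonnegative martingale of mean one, which vanishes only after a click of a dark counter. The vector $w_{s,t}$ measures the recent imbalance among the modes of $K$. It is zero if $\tau>0$.

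The maps $\tilde\Fc_k$ may have negative rates, so~\eqref{eq:A} has no contraction property of its own. Nevertheless, the constants in the next lemma do not depend on $T$.

\begin{lemma}\label{lem:avg}
There are $\delta_0\in(0,1)$ and $C$ with the following property. Let $T\ge1$ and $0<\delta\le\delta_0$, and let $\zeta\in[s,s+T]$ be a stopping time such that, almost surely,
\begin{equation}\label{eq:budget}
\int_s^\zeta\one_{\{u_t\notin K\}}\,\dd t\le\delta,\qquad\sup_{s\le t\le\zeta}|w_{s,t}|\le\delta,\qquad\int_s^\zeta|w_{s,t}|^2\,\dd t\le\frac{\delta^2}T.
\end{equation}
Then $\E_s\|\Phi_{s,\zeta}\omega-A_{s,\zeta}\omega\|_1\le C\sqrt\delta$ for every state $\omega$.
\end{lemma}

\begin{proof}
Shift time so that the interval starts at $0$, and write $A_t$ and $w_t$. By Lemma~\ref{lem:compare}, at a cost $C\sqrt\delta$ we may replace each mode outside $K$ by the mode with $H=L_i=C_i=0$ and $D_i=I$. So, in this proof, $\Fc_k=\tilde\Fc_k=\Nc^j_k=0$ and $b_k=0$ for $k\notin K$. We let $\Phi$ be the propagator of this modified system and set $X_t:=\Phi_{0,t}\omega$. All processes are considered up to $\zeta$. They have moments of all orders, so the stochastic integrals below are martingales. The Hilbert--Schmidt norm is written $\|\cdot\|_2$.

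\emph{Step 1: Change of variables.} Let $Z_t:=(\Id+\Theta(w_t))A_t\omega$. Since $\dot w=b_u-w$ and $\tilde\Fc_u+\Theta(b_u)=\Fc_u$,
\[
\dd Z=(\Fc_uZ+r^0)\,\dd t+\sum_j(\Nc^j_uZ_-+r^j_-)\,\dd M^j,
\]
where
\[
r^0=\big(\Theta(w)\tilde\Fc_u-\Theta(w)-\Fc_u\Theta(w)\big)A\omega,\qquad r^j=[\Theta(w),\Nc^j_u]A\omega.
\]
For $\delta_0$ small we have $\|A\omega\|_2\le2\|Z\|_2$. Hence $\|r^j\|_2\le C|w|\,\|Z\|_2$ for $0\le j\le2n$.

\emph{Step 2: A positive majorant of the error.} For a constant $\kappa>0$ chosen below, let $e$ solve the damped equation
\[
\dd e=\big((\Fc_u-\kappa)e+r^0\big)\,\dd t+\sum_j(\Nc^j_ue_-+r^j_-)\,\dd M^j,\qquad e_0=0.
\]
Then $Z-e-X$ solves the equation of $X$ with source $\kappa e\,\dd t$ and initial value zero. Thus
\[
Z_t-e_t-X_t=\kappa\int_0^t\Phi_{r,t}(e_r)\,\dd r.
\]
Let $|e|$ be the matrix absolute value, and set
\[
P_t:=X_t+\kappa\int_0^t\Phi_{r,t}(|e_r|)\,\dd r\ge0,\qquad\varsigma_t:=\Tr P_t.
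\]
By positivity of $\Phi$, we have $\pm(Z-e-X)\le P-X$. Therefore
\begin{equation}\label{eq:major}
\|Z-X\|_1\le\|e\|_1+\varsigma-\Tr X,\qquad\|Z\|_1\le\|e\|_1+\varsigma.
\end{equation}
Moreover, $\dd\varsigma=\kappa\|e\|_1\,\dd t+\sum_j\Tr(\Nc^j_uP_-)\,\dd M^j$, with $|\Tr(\Nc^j_uP)|\le C\varsigma$. So $\varsigma$ is a submartingale, and
\[
\mu:=\E_s\varsigma_\zeta=1+\kappa\,\E_s\int_0^\zeta\|e\|_1\,\dd t<\infty.
\]
For any nonnegative adapted $f$, the submartingale property gives $\E_s\int_0^\zeta f\varsigma\,\dd t\le\E_s[\varsigma_\zeta\int_0^\zeta f\,\dd t]$. By~\eqref{eq:budget},
\begin{equation}\label{eq:mass}
\E_s\int_0^\zeta\varsigma\,\dd t\le T\mu,\qquad\E_s\int_0^\zeta|w|^2\varsigma\,\dd t\le\frac{\delta^2\mu}T.
\end{equation}

\emph{Step 3: Closing the estimate.} By It\^o's formula, Step 1, \eqref{eq:major} and $|w|\le1$, the drift of $\|e\|_2^2$ is at most
\[
-(2\kappa-C_1)\|e\|_2^2+C_1|w|^2\varsigma^2,
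\]
where $C_1$ does not depend on $\kappa$. Fix $\kappa=(C_1+3)/2$. The drift of $\varsigma^2$ is at most $2\kappa\varsigma\|e\|_1+C\varsigma^2\le\|e\|_2^2+C'\varsigma^2$. Put $a:=\delta/T\le1$ and $U:=\|e\|_2^2+a^2\varsigma^2$. The drift of $U$ is then at most $-2U+C(|w|^2+a^2)\varsigma^2$.

For $\eta>0$, concavity of the square root and $\sqrt{U+\eta}\ge a\varsigma$ show that the drift of $\sqrt{U+\eta}$ is at most
\[
-\frac{U}{\sqrt{U+\eta}}+C\Big(\frac{|w|^2}a+a\Big)\varsigma.
\]
Integrate, let $\eta\to0$, and use~\eqref{eq:mass}:
\[
\E_s\sqrt{U_\zeta}+\E_s\int_0^\zeta\sqrt U\,\dd t\le a+C\Big(\frac{\delta^2}{aT}+aT\Big)\mu\le C'\delta\mu.
\]
Since $\|e\|_1\le\sqrt{dU}$, this gives $\mu\le1+C\delta\mu$. For $\delta_0$ small, it follows that $\mu-1\le C\delta$ and $\E_s\|e_\zeta\|_1\le C\delta$. By~\eqref{eq:major}, $\E_s\|Z_\zeta-X_\zeta\|_1\le C\delta$. Finally, $\E_s\|Z_\zeta-A_\zeta\omega\|_1\le C\delta\,\E_s\|Z_\zeta\|_1\le C'\delta$.
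\end{proof}

\subsection{Accurate laws stay close to invariant mixtures}

Given $T\ge1$ and $\delta\le\delta_0$, let $\zeta_s$ be the first time at which one of the inequalities~\eqref{eq:budget} becomes an equality, or $s+T$ if that is earlier. By continuity, Lemma~\ref{lem:avg} applies to every stopping time in $[s,\zeta_s]$. Set $B_s:=\{\zeta_s<s+T\}$.

\begin{lemma}\label{lem:balance}
We have
\[
\Av\big(\PP(B_s)\big)\le\begin{cases}CTJ,&\text{if }\tau>0,\\ C\delta^{-3}T^2J,&\text{if $\tau=0$ and Assumption~\ref{ass:eff} holds},\\ C\delta^{-3}T^2\sqrt J,&\text{if }\tau=0.\end{cases}
\]
\end{lemma}

\begin{proof}
We use $\eps\le CJ$ from Lemma~\ref{lem:window}. Steps 1--3 treat $\tau=0$, and Step 4 treats $\tau>0$.

\emph{Step 1: Modes that are not quiet are rarely used.} Let $q_t$ be the indicator that $u_t$ is not quiet, and let $\varphi:=\Av(\E q_t)$. In mode $k$, the drift of $x_t$ is at least $\gamma_k-C\sqrt{x_t}-2\eps$. Since $x_t$ is bounded, the time average of its mean drift tends to zero. Hence
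\begin{equation}\label{eq:phi1}
\varphi\le C\sqrt J.
\end{equation}

Let $z(\rho):=\Pi\rho\psi$, so that $|z|^2\le x$. By~\eqref{eq:sme}, in mode $k$ the martingale part of $z(\rho_t)$ has predictable quadratic variation of rate
\[
\Gamma_k(\rho)=\sum_i|\Pi\Gc_{k,i}(\rho)\psi|^2+\sum_iv_{k,i}(\rho)\,\big|z(\Jc_{k,i}(\rho))-z(\rho)\big|^2.
\]
This function is bounded. If $\Pi C_{k,i}\psi=0$, then $\Gc_{k,i}(\bar\rho)=0$ and the corresponding term is $O(x)$. If $\Pi D_{k,i}\psi=0$, the corresponding jump term is at most $2\Tr(\Pi\Dc_{k,i}\rho)+2v_{k,i}x=O(x)$. Thus $\Gamma_k\le Cx$ for quiet $k$.

Now consider $x-|z|^2$, which, unlike $x$, is insensitive to a small coherent displacement of the target. Its drift in mode $k$ is $h_k(\rho)+O(\eps)$, where
\[
h_k(\rho)=\Tr(\Pi\Fc_k\rho)-2\operatorname{Re}\big\langle z,\Pi(\Fc_k\rho)\psi\big\rangle-\Gamma_k(\rho).
\]
For quiet $k$, we have $\Tr(\Pi\Fc_k\rho)=2\operatorname{Re}\langle z,b_k\rangle+O(x)$ and $\Pi(\Fc_k\rho)\psi=b_k+O(\sqrt x)$. The terms of order $\sqrt x$ cancel, so $h_k\ge-Cx$. For any $k$, direct substitution gives, with $0/0=0$,
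\[
\lim_{\rho\to\bar\rho}h_k(\rho)=\sum_i|\Pi L_{k,i}\psi|^2+\sum_i\frac{|\Pi D_{k,i}\psi|^4}{|D_{k,i}\psi|^2}.
\]
Under Assumption~\ref{ass:eff}, this limit is positive when $k$ is not quiet. As $h_k$ is bounded, we then have $h_k\ge c-Cx$. Averaging the drift gives
\begin{equation}\label{eq:phi2}
\varphi\le CJ\qquad\text{under Assumption~\ref{ass:eff}}.
\end{equation}

\emph{Step 2: The imbalance is small in mean square.} For a process $f$, write $f^\flat_t:=\int_0^te^{-(t-r)}f_r\,\dd r$. By Jensen's inequality, $\Av(\E|f^\flat|^2)\le\Av(\E|f|^2)$. By~\eqref{eq:sme}, the process $z_t:=z(\rho_t)$ satisfies
\[
\dd z_t=(b_{u_t}-z_t+f_t)\,\dd t+\dd\mathfrak m_t,\qquad|f_t|\le C(\sqrt{x_t}+\eps),
\]
where $\mathfrak m$ is a martingale whose quadratic variation has rate at most $C(x_t+q_t)$. Solving this equation gives
\[
(b_u)^\flat_t=z_t-e^{-t}z_0-f^\flat_t-\int_0^te^{-(t-r)}\,\dd\mathfrak m_r.
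\]
Hence $\Av(\E|(b_u)^\flat|^2)\le C(J+\varphi)$.

If $k$ is quiet and $k\notin K$, then $-b_k$ is not in the cone generated by the vectors $b_l$ of the quiet modes. By Farkas' lemma, some real-linear form is nonnegative on this cone and equals one at $b_k$. Let $\xi$ be the sum of these forms over all such $k$. Then $\one_{\{u\notin K\}}\le\xi(b_u)+Cq$. With $y:=(\one_{\{u\notin K\}})^\flat$, we obtain
\[
0\le y_t\le C|(b_u)^\flat_t|+Cq^\flat_t,\qquad|w_{0,t}|\le|(b_u)^\flat_t|+Cy_t.
\]
Therefore $\Av\big(\E(|w_{0,t}|^2+y_t^2)\big)\le C(J+\varphi)$.

\emph{Step 3: Passing to time windows.} Note that $w_{s,t}=w_{0,t}-e^{s-t}w_{0,s}$, and set $y_{s,t}:=y_t-e^{s-t}y_s$. By Step 2,
\[
I_s:=\int_s^{s+T}\big(|w_{s,t}|^2+y_{s,t}^2\big)\,\dd t\quad\text{satisfies}\quad\Av(\E I_s)\le CT(J+\varphi).
\]
Both $w_{s,\cdot}$ and $y_{s,\cdot}$ are $C$-Lipschitz and vanish at $s$. So they are bounded by $CI_s^{1/3}$ on $[s,s+T]$. In addition,
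\[
\int_s^{s+T}\one_{\{u_t\notin K\}}\,\dd t=y_{s,s+T}+\int_s^{s+T}y_{s,t}\,\dd t\le CI_s^{1/3}+\sqrt{TI_s}.
\]
It follows that $B_s\subset\{I_s\ge c\delta^3/T\}$. Markov's inequality, with~\eqref{eq:phi1} or~\eqref{eq:phi2}, gives the two bounds for $\tau=0$.

\emph{Step 4: Positive dwell time.} Now $K$ is the set of invariant modes and $w=0$. Let $n_t$ be the number of stays in modes outside $K$ that begin by time $t$. For $k\notin K$,
\[
\min_\rho\int_0^\tau x(e^{r\Fc_k}\rho)\,\dd r>0,
\]
since a zero value would force $\rho=\bar\rho$ and $\Fc_k\bar\rho=0$. For small $\eps$, the first $\tau$ units of time of each such stay thus have conditional mean cost at least $c$. Hence $\E n_t\le C\int_0^{t+\tau}\E x_r\,\dd r$.

To bound the total time spent in mode $k\notin K$, let $\bar\Pi_k$ be the Ces\`aro limit of $e^{r\Fc_k^*}\Pi$. Every stationary state of $\Fc_k$ differs from $\bar\rho$, so $\bar\Pi_k\ge cI$. By the mean ergodic theorem, $\Pi-\bar\Pi_k=\Fc_k^*(O_k)$ for some Hermitian $O_k$. Apply Dynkin's formula to $\Tr(O_k\rho_t)$ on the stays in mode $k$:
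\[
(c-C\eps)\,\E\int_0^t\one_{\{u_r=k\}}\,\dd r\le\int_0^t\E x_r\,\dd r+C\,\E n_t.
\]
So $\Av(\PP(u_{s+}\notin K))\le CJ$. The claim follows from $\PP(B_s)\le\PP(u_{s+}\notin K)+\E(n_{s+T}-n_s)$.
\end{proof}

\subsection{The lower bounds}

\begin{proposition}\label{prop:lower}
If there is a decoy, then $J$ satisfies the bounds of Theorem~\ref{thm:main}\emph{(iii)}. If there is a silent subspace, then $J\ge c\eps\log(1/\eps)$.
\end{proposition}

\begin{proof}
We may assume $J\le\eps^{1/2}$. Write $\zeta=\zeta_s$ and $\pi(s):=\E_s[\ell_{s,\zeta}\one_{B_s}]$. Since $A_{s,\zeta}\bar\rho=\ell_{s,\zeta}\bar\rho$, Lemma~\ref{lem:avg} and optional stopping give
\[
\pi(s)\le\E_s\big[\Tr(\Phi_{s,s+T}\bar\rho)\,\one_{B_s}\big]+C\sqrt\delta.
\]
Replacing $\bar\rho$ by $\rho_s$ changes the expectation by at most $2\E\sqrt{x_s}$. By~\eqref{eq:duhamel}, the result is within $2\eps T$ of $\PP(B_s)$. Thus
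\begin{equation}\label{eq:pi}
\Av(\pi)\le\Av\big(\PP(B_s)\big)+2\sqrt J+2\eps T+C\sqrt\delta.
\end{equation}

\emph{Step 1: Decoys.} Let $\omega$ be a decoy, so that $\Tr(\Pi A_{s,t}\omega)=\ell_{s,t}$. For $r<T$, apply Lemma~\ref{lem:avg} at $\zeta\wedge(s+r)$:
\[
S_\omega(s,r)\ge\E_s\big[\ell_{s,s+r}\one_{\{\zeta>s+r\}}\big]-C\sqrt\delta\ge1-\pi(s)-C\sqrt\delta.
\]
Fix $\delta$ so that the terms $C\sqrt\delta$ here and in~\eqref{eq:pi} add up to at most $1/4$. Take $T=c_0J^{-\nu}$, where $\nu=1$, $1/2$ and $1/4$ in the three cases of Lemma~\ref{lem:balance}, and $c_0\le1$. For small $\eps$ we have $T\ge1$, and
\[
\Av\big(\PP(B_s)\big)\le C\delta^{-3}c_0,\qquad\eps T\le c_0\,\eps/J\le Cc_0,\qquad\sqrt J\le\eps^{1/4}.
\]
If $c_0$ is a small enough constant, Lemma~\ref{lem:window} applies and gives $J\ge c\eps J^{-\nu}$. Hence $J\ge c\eps^{1/(1+\nu)}$, and the exponents are $1/2$, $2/3$ and $4/5$.

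\emph{Step 2: Silent subspaces.} Let $\omega$ be a state on a silent subspace $\MM$, and let $P^\perp$ be the projection on $\MM^\perp$. The algebra $\Af$ preserves the Hermitian matrices supported in $\MM$. By Lemma~\ref{lem:avg},
\begin{equation}\label{eq:leak}
\E_s\Tr\big(P^\perp\Phi_{s,t\wedge\zeta}\,\omega\big)\le C\sqrt\delta,\qquad\forall t\ge s.
\end{equation}
Let $\PP^\omega$ be the probability with density process $\Tr\Phi_{s,t}\omega$ with respect to $\Tr\sigma_s\cdot\Q$. Since $\Pi\ge I-P^\perp$, \eqref{eq:leak} gives
\[
S_\omega(s,r)\ge1-\PP^\omega(B_s)-C\sqrt\delta\qquad\text{for }r<T.
\]
Every dark counter satisfies $D=DP^\perp$. By~\eqref{eq:leak}, the $\PP^\omega$-mean number of their clicks before $\zeta$ is at most $CT\sqrt\delta$. Hence $\PP^\omega(\ell_{s,\zeta}=0)\le CT\sqrt\delta$. On the complementary event, the Cauchy--Schwarz inequality gives
\[
\PP^\omega\big(B_s,\ \ell_{s,\zeta}>0\big)\le\sqrt{\pi(s)}\;\Big(\E_s\big[(\Tr\Phi_{s,\zeta}\omega)^2\,\ell_{s,\zeta}^{-1}\,\one_{\{\ell_{s,\zeta}>0\}}\big]\Big)^{1/2}\le e^{CT}\sqrt{\pi(s)}.
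\]
The last step holds because $\Phi_{s,t}\omega$ and $\ell_{s,t}^{-1}\one_{\{\ell_{s,t}>0\}}$ solve linear equations with bounded coefficients, so their moments grow at most exponentially. We have shown that $S_\omega(s,r)\ge1-g(s)$, with $g=CT\sqrt\delta+e^{CT}\sqrt\pi$.

Take $\delta=\eps^{1/24}$ and $T=c_0\log(1/\eps)$. Lemma~\ref{lem:balance} gives $\Av(\PP(B_s))\le CT^2\eps^{1/8}$ in all cases. So $\Av(\pi)\le C\eps^{1/48}$ by~\eqref{eq:pi}, and
\[
\Av(g)\le CT\eps^{1/48}+C\eps^{1/96-Cc_0}.
\]
For small $c_0$ this tends to zero with $\eps$, and Lemma~\ref{lem:window} gives $J\ge c\eps\log(1/\eps)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Sharpness of the gap}

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[\emph{(a)}] There is a three-level system with two modes, satisfying Assumption~\ref{ass:eff}, for which $J_0(\eps)\asymp\eps^{2/3}$ and $J_\tau(\eps)\asymp\eps^{1/2}$ for every $\tau>0$.
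\item[\emph{(b)}] For every $\theta>0$, there is a two-level system with three modes for which $J_\tau(\eps)\asymp\eps^{1/(2+\theta)}$ for every $\tau\ge0$.
\end{enumerate}
Consequently, for each $\tau>0$, the values of $\lim_{\eps\to0}\log J_\tau(\eps)/\log\eps$, over all systems for which the limit exists, form the set $[0,1/2]\cup\{1\}$.
\end{theorem}

\begin{proof}
Operators that are not listed are zero.

(a) Let $\psi,e_1,e_2$ be orthonormal. Mode 1 has the unobserved operator $\psi e_2^*$. Mode 2 has the unobserved operators $\psi e_1^*$ and $\psi e_2^*$, and the Hamiltonian $\psi e_2^*+e_2\psi^*$. Both modes are quiet, with $b_1=0$ and $b_2\ne0$. So $K=\{1\}$ for every $\tau$, and $e_1e_1^*$ is a decoy. The lower bounds follow from Theorem~\ref{thm:main}.

For any perturbation, the populations $p_i:=e_i^*\rho e_i$ satisfy
\[
\dot p_1\le-\one_{\{u=2\}}p_1+2\eps,\qquad\dot p_2\le-p_2+2\cdot\one_{\{u=2\}}\sqrt{p_2}+2\eps.
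\]
Use mode 2 for a time $f$ in each period of length $T$. Then $\limsup p_1\le C\eps T/(f\wedge1)$. If $\tau>0$, take $f=\tau$ and $T=\eps^{-1/2}$. Then $\Av(p_2)\le2\tau/T+2\eps$, and the error is $O(\eps^{1/2})$. If $\tau=0$, take $T=1$ and $f=\eps^{1/3}$. The function $y=\sqrt{p_2+\eps}$ satisfies $\dot y\le-y/2+\one_{\{u=2\}}+2\sqrt\eps$. Hence $\limsup p_2\le C(f^2+\eps)$, and the error is $O(\eps^{2/3})$.

(b) Let $\psi,e$ be orthonormal. In mode 1 all operators vanish. Mode 2 has the counters $\sqrt\theta\,e\psi^*$ and $\sqrt{\theta+1}\,ee^*$. Mode 3 has the unobserved operator $e\psi^*+\psi e^*$. Without perturbation, $\dot x=0$ in mode 1 and $\dot x=1-2x$ in mode 3. In mode 2, $\dot x=-x(1-x)$ between clicks, and $x$ jumps to $1$ at rate $\theta+x$. A perturbation adds at most $2\eps$ in absolute value to $\dot x$.

For the lower bound, take $\rho_0=I/2$ and the depolarizing perturbation. It adds $\eps(1/2-x)$ to $\dot x$, so $x_t\ge\eps/4$. Let
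\[
f(x):=(1-x)^{1+\theta}x^{-\theta},\qquad f'(x)=-(\theta+x)(1-x)^\theta x^{-\theta-1}.
\]
The nominal drift of $f(x_t)$ is zero in modes 1 and 2. In mode 3 it is $h(x):=(1-2x)f'(x)$, and in every mode the perturbation adds $\eps h/2$. We have both $h\le Cx$ and $h\le C-cx^{-\theta-1}$. So under any law the drift is at most $Cx+C\eps-c\eps x^{-\theta-1}$. Since $f(x_t)$ is bounded, averaging and Jensen's inequality give $\eps J^{-\theta-1}\le C(J+\eps)\le C'J$. This is the lower bound.

For the upper bound, let $q:=\eps^{1/(2+\theta)}$. An \emph{attempt} first runs mode 3 for a time $\tau\vee1$, after which $x\le3/4$. It then runs mode 2 until the first click, but for at least $\tau$ and at most $\log(1/q)$ units of time. The attempt succeeds if there is no click. Before a click, the ratio $r=x/(1-x)$ satisfies $\dot r\le-r+32\eps$, so $x\le3e^{-t}+32\eps$ after a time $t$ in mode 2. Hence an attempt adds at most $C$ to $\int x_t\,\dd t$, succeeds with conditional probability at least $cq^\theta$, and leaves $x\le Cq$ when it succeeds.

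Repeat attempts until one succeeds, run mode 1 for a time $q/\eps$, and start again. Each cycle lasts at least $q/\eps$. Its conditional mean cost is at most $Cq^{-\theta}+Cq^2/\eps=2Cq^2/\eps$. Thus $J_\tau(\eps)\le Cq$.

Finally, a system with a trap has exponent $0$, and a qubit with a single mode of decay to $\psi$ has exponent $1$. Theorem~\ref{thm:main} and $J_\tau\le1$ exclude all values outside $[0,1/2]\cup\{1\}$.
\end{proof}

\section{Conclusion}

For a pure target and finitely many modes, an error close to the size of the perturbation is possible exactly when there is no trap and no decoy. The error is then of order $\eps$ or $\eps\log(1/\eps)$, and otherwise a power of $\eps$ is lost. In this sense, invariance of the target under a mode, or under a mixture of modes if fast switching is allowed, is necessary for robustness.

Three questions remain open. We do not know whether the exponent $2/3$ holds without Assumption~\ref{ass:eff}; the exponent $4/5$ is not claimed to be sharp. We do not know whether exponents in $(1/2,2/3)$ occur for unrestricted switching. Finally, target subspaces of dimension greater than one are not covered, since a mode may preserve only part of such a subspace.

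\appendix
\section{Appendix}

\paragraph{Changing rarely used modes}
The following estimate is proved by the usual purification of the linear SME.

\begin{lemma}\label{lem:compare}
Let $\Phi$ and $\Phi'$ be the propagators, under the same law, of two families of modes that coincide for $k\in K$. Let $\zeta$ be a bounded stopping time with $\int_0^\zeta\one_{\{u_t\notin K\}}\,\dd t\le\delta$. Then, under any probability for which the record is reference noise,
\[
\E_\Q\|\Phi_{0,\zeta}\omega-\Phi'_{0,\zeta}\omega\|_1\le C\sqrt\delta
\]
for every state $\omega$. The constant depends only on the two families.
\end{lemma}

\begin{proof}
By convexity, take $\omega=\phi_0\phi_0^*$. Add independent Brownian motions $\tilde Y^i$, and solve
\[
\dd\phi=\Big(G_u+\frac n2\Big)\phi\,\dd t+\sum_i\Big(L_{u,i}\phi\,\dd\tilde Y^i+C_{u,i}\phi\,\dd Y^i+(D_{u,i}-I)\phi_-\,\dd N^i\Big).
\]
Define $\phi'$ in the same way for the second family. By It\^o's formula, $|\phi|^2$ is a martingale, and averaging $\phi_t\phi_t^*$ over $\tilde Y$ gives $\Phi_{0,t}\omega$. The same holds for $\phi'$.

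While $u\in K$, the difference $\phi-\phi'$ solves the same equation as $\phi$, so $|\phi-\phi'|^2$ has zero drift. At other times its drift is at most $C(|\phi|^2+|\phi'|^2)$. By the martingale property,
\[
\E_\Q|\phi_\zeta-\phi'_\zeta|^2\le C\,\E_\Q\Big[\big(|\phi_\zeta|^2+|\phi'_\zeta|^2\big)\int_0^\zeta\one_{\{u_t\notin K\}}\,\dd t\Big]\le2C\delta.
\]
Conclude with $\|\phi\phi^*-\phi'\phi'^*\|_1\le(|\phi|+|\phi'|)\,|\phi-\phi'|$ and the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{Simulation of virtual modes}
To simulate a virtual mode $\lambda$ on a fixed interval, cut the interval into periods of length $h$. In each period, run every mode $k$ for a time $\lambda_kh$. The record collected in mode $k$, with time stretched by the factor $1/\lambda_k$, defines $Y^{k,i}$ and $N^{k,i}$ on that period. Under $\Q$ these processes have the law required in~\eqref{eq:virtual}, and the controller knows them at the end of the period.

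\begin{lemma}\label{lem:fast}
On a fixed interval, the mean-square difference between the actual nominal propagator and the virtual one is $O(h)$, uniformly over the ends of the periods. Within a period, both mean states vary by $O(h)$.
\end{lemma}

\begin{proof}
Over one period, both propagators equal
\[
\Id+h\Fc_\lambda+\sum_{k,i}\Big(\Cc_{k,i}\,\Delta Y^{k,i}+(\Dc_{k,i}-\Id)(\Delta N^{k,i}-\lambda_kh)\Big),
\]
up to remainders with mean $O(h^2)$ and second moment $O(h^2)$. Different periods are independent, and the products have bounded second moments. So the mean-square difference $\Delta_r$ after $r$ periods satisfies
\[
\Delta_{r+1}\le(1+Ch)\Delta_r+Ch^{3/2}\sqrt{\Delta_r}+Ch^2\le(1+C'h)\Delta_r+C'h^2,
\]
with constants that may depend on the interval. Hence $\Delta_r=O(h)$. The last statement holds because the generators are bounded.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABP} N.~H. Amini, M. Bompais and C. Pellegrini. Exponential selection and feedback stabilization of invariant subspaces of quantum trajectories. arXiv:2310.04599.

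\bibitem{BH} A. Barchielli and A.~S. Holevo. Constructing quantum measurement processes via classical stochastic calculus. \emph{Stochastic Process. Appl.}, 58:293--317, 1995.

\bibitem{BFPRS} G. Bart\'ok, D.~P. Foster, D. P\'al, A. Rakhlin and C. Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Math. Oper. Res.}, 39:967--997, 2014.

\bibitem{BGP} T. Benoist, L. Greggio and C. Pellegrini. Exponentially fast selection of sectors for quantum trajectories beyond non demolition measurements. arXiv:2407.18864.

\bibitem{Goh} B.~S. Goh. The second variation for the singular Bolza problem. \emph{SIAM J. Control}, 4:309--325, 1966.

\bibitem{GT} T. Grigoletto and F. Ticozzi. Stabilization via feedback switching for quantum stochastic dynamics. arXiv:2012.08712.

\bibitem{HSARE} F. Holtorf, F. Sch\"afer, J. Arnold, C. Rackauckas and A. Edelman. Performance bounds for quantum feedback control. arXiv:2304.03366.

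\bibitem{KZ} R. Khasminskii and O. Zeitouni. Asymptotic filtering for finite state Markov chains. \emph{Stochastic Process. Appl.}, 63:1--10, 1996.

\bibitem{LGT} W. Liang, T. Grigoletto and F. Ticozzi. Dissipative feedback switching for quantum stabilization. \emph{Automatica}, 165:111659, 2024. arXiv:2209.11709.

\bibitem{LG} W. Liang and G. Guo. Stabilization of jump-diffusion stochastic differential equations by hysteresis switching. arXiv:2507.15191.

\bibitem{LOT} W. Liang, K. Ohki and F. Ticozzi. Exploring the robustness of stabilizing controls for stochastic quantum evolutions. arXiv:2311.04428.

\bibitem{LZGD} W. Liang, J. Zhang, G. Guo and D. Dong. Measurement-based feedback of open quantum systems: a control-theoretic review and tutorial. arXiv:2609.06111.

\bibitem{Lor} G. Lorden. Procedures for reacting to a change in distribution. \emph{Ann. Math. Statist.}, 42:1897--1908, 1971.

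\bibitem{MvH} M. Mirrahimi and R. van Handel. Stabilizing feedback controls for quantum systems. \emph{SIAM J. Control Optim.}, 46:445--467, 2007.

\bibitem{OMG} E. O'Connor, H. Ma and M.~G. Genoni. Bounding fidelity in quantum feedback control: theory and applications to Dicke state preparation. arXiv:2503.19151.

\bibitem{Pel} C. Pellegrini. Markov chains approximation of jump-diffusion stochastic master equations. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 46:924--948, 2010.

\bibitem{ST} P. Scaramuzza and F. Ticozzi. Switching quantum dynamics for fast stabilization. \emph{Phys. Rev. A}, 91:062314, 2015.

\bibitem{TV} F. Ticozzi and L. Viola. Quantum Markovian subsystems: invariance, attractivity, and control. \emph{IEEE Trans. Automat. Control}, 53:2048--2063, 2008.

\end{thebibliography}
\end{document}
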